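# Robust Linear Dimensionality Reduction for Gaussian Hypothesis Testing when the Means Drift from Sample to Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bajović, Sinopoli and Xavier choose a linear projection for a binary Gaussian test by maximizing the worst-case Kullback-Leibler (KL) distance. The covariances are known, and each mean lies in an ellipsoid aligned with its covariance. Their criterion treats the unknown means as constant. We ask what happens if the means move inside the same ellipsoids from sample to sample, so that they can imitate a difference in covariance. We give a necessary and sufficient condition for the error exponent to remain unchanged. For every projection, we determine the new exponent by a two-parameter formula, up to an additive error $2(\kappa-1)$. Here $\kappa$ measures the spread of the generalized eigenvalues of the covariances around one. The error bound does not depend on the dimensions, the means or the sizes of the ellipsoids, and its linear growth in $\kappa$ is unavoidable. The formula is exact if only the average energy of the drift is bounded. A grid search then yields a projection to any dimension whose exponent is within an additive $O(\kappa)$ of the best. Finally, for fixed nominal distributions with unequal covariances and large ellipsoids, we find the rate at which the exponent vanishes. In that regime a single output is as good as the whole data vector, up to a factor polynomial in the radii.**

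## I. Introduction

This paper studies linear dimensionality reduction for detection with uncertain means. Bajović, Sinopoli and Xavier [1] introduced robust linear dimensionality reduction (RLDR), which projects two Gaussian distributions to $p$ dimensions so as to maximize their KL distance for the worst means in two confidence ellipsoids. They solve the case $p=1$, propose a greedy method for $p>1$, and apply it to sensor selection; see also [2], and [3] for known means. The criterion comes from Stein's lemma. Its advantage over Fisher's criterion is that it exploits a difference between the covariances.

Stein's lemma concerns identically distributed samples. A sensor bias or an interfering signal, however, may change during the test, and a fluctuating mean looks like extra variance. Such a drift attacks the very information for which the KL criterion was chosen. We ask how much of the error exponent survives, and which projection retains it.

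For finite alphabets, the exponent against an arbitrarily varying source is the KL distance between the convex hulls of the hypotheses [4], [5]. The same holds here, but it leaves an optimization over two probability measures on $\mathbb R^p$. For equal covariances, affine detectors are known to be near-optimal [6]. For unequal covariances, Juditsky and Nemirovski [7] construct quadratic detectors by convex programming and bound their risk from above. We know of no matching converse for the present problem.

The imitation of a wide Gaussian by a mixture of narrow ones has been studied in the scalar case, with the wide Gaussian held fixed. Polyanskiy and Wu [8] treat bounded locations and obtain upper and lower bounds with different exponents. Finite mixtures are treated in [9], [10]. In our problem the dimension is arbitrary and both distributions are mixtures.

**Contributions.** We keep the known covariances and the aligned ellipsoids of [1].

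1. We characterize the projections for which the criterion of [1] is still the true exponent (Theorem 2).
2. Our main result gives the exponent of every projection up to a dimension-free additive error, and shows that a quadratic detector is optimal up to that error (Theorem 3). It yields the exact exponent for energy-bounded drift (Corollary 4) and an algorithm with an additive guarantee for every $p$ (Theorem 5). The optimizer of the criterion of [1] can have a bounded exponent when the best exponent grows linearly in $p$.
3. For fixed nominal distributions with unequal covariances and large ellipsoids, the exponent is too small for an additive estimate to be useful. We determine it up to a polynomial factor, and show that one output attains it to that accuracy (Theorem 8).

**Paper organization.** Section II recalls the problem with constant means, and section III introduces drift. Section IV gives the formula and the algorithm. Section V treats large ellipsoids, section VI treats sensor selection, and section VII concludes. Proofs are in the appendix.

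## II. Linear dimensionality reduction: constant means

Under $H_i$, the data vector in $\mathbb R^n$ is $\mathcal N(\tilde m_i,S_i)$, where $S_i\succ0$ is known and
$$(\tilde m_i-m_i)^\top S_i^{-1}(\tilde m_i-m_i)\le r_i^2,\qquad r_i>0.$$
In the notation of [1], $r_i^2=1/k_i$. Put $S=S_0^{-1/2}S_1S_0^{-1/2}$ and $m=S_0^{-1/2}(m_1-m_0)$.

Up to an invertible affine change of the output, a projection of rank $p$ is $y=V^\top S_0^{-1/2}(x-m_0)$ with $V^\top V=I_p$. Write
$$A=V^\top SV,\qquad c=V^\top m,$$
and let $a_1,\dots,a_p$ be the eigenvalues of $A$. The projected ellipsoids are again aligned with the covariances [1, Appendix]. The test therefore becomes
$$
\begin{array}{lll}
H_0:& y=\theta+z,& \|\theta\|\le r_0,\\
H_1:& y=c+A^{1/2}(w+z),& \|w\|\le r_1,
\end{array}\tag{1}
$$
with $z\sim\mathcal N(0,I_p)$. We denote the corresponding expectations by $\mathbb E_{0,\theta}$ and $\mathbb E_{1,w}$.

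Let $\phi(a)=a-1-\log a$, and let $u^\star$ be the shortest vector of the form $c+A^{1/2}w-\theta$ allowed by (1). The criterion of [1] is
$$D_{\rm const}(V)=\tfrac12\left\{\operatorname{tr}\phi(A)+\|u^\star\|^2\right\}.$$

## III. Linear dimensionality reduction: drifting means

We now observe independent samples $y_1,\dots,y_N$ from (1), each with its own $\theta_t$ or $w_t$. Fix $\varepsilon\in(0,1)$, and consider tests whose probability of a miss is at most $\varepsilon$ for every sequence $(w_t)$. Let $P_{\rm FA}(N)$ be the smallest probability of false alarm that such a test can guarantee for every sequence $(\theta_t)$. Define
$$D(V)=\min D_{\rm KL}(P_1\|P_0).\tag{2}$$
Here $P_0$ and $P_1$ range over the laws of $y$ in (1) when $\theta$ and $w$ are random, independent of $z$, and confined to their balls.

The first lemma adapts the argument of [4], [5] to this setting.

*Lemma 1:* The minimum in (2) is attained, and $-N^{-1}\log P_{\rm FA}(N)\to D(V)$. A pair attains the minimum if and only if $L=\log(dP_1/dP_0)$ satisfies
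$$\mathbb E_{0,\theta}\,e^{L}\le1,\qquad \mathbb E_{1,w}L\ge D_{\rm KL}(P_1\|P_0)\tag{3}$$
for all $\|\theta\|\le r_0$ and $\|w\|\le r_1$.

*Proof:* See the appendix. ∎

The design problem is thus to maximize $D(V)$. Clearly $D\le D_{\rm const}$, and the case of equality has a simple description.

*Theorem 2:* $D(V)=D_{\rm const}(V)$ if and only if
$$1-\frac{\|A^{1/2}u^\star\|}{r_1}\le a_i\le1+\frac{\|u^\star\|}{r_0},\qquad i=1,\dots,p.$$

*Proof:* See the appendix. ∎

Drift is therefore harmless when the projected ellipsoids are far enough apart. If they intersect, it strictly lowers the exponent unless $A=I$.

## IV. RLDR with drift: near-optimal solution for every $p$

For $\alpha,\beta\ge0$, define a clipped variance $\sigma$ and a score $\psi$ by
$$
\sigma(a)=\begin{cases}a/(a+\beta),&a<1-\beta,\\ a,&1-\beta\le a\le1+\alpha,\\ 1+\alpha,&a>1+\alpha,\end{cases}
\qquad
\psi(a)=a-\frac a{\sigma(a)}-\log\sigma(a).
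$$
The score equals $\phi$ on the middle interval. It vanishes at $a=1$, is nonincreasing on $(0,1]$, and is nondecreasing on $[1,\infty)$. It is also nondecreasing in $\alpha$ and $\beta$, and $\psi\le\phi$. Set
$$
Q(V)=\frac12\sup_{\alpha,\beta>0}\left\{\operatorname{tr}\psi(A)+c^\top\Big[\big(1+\tfrac1\alpha\big)I+\tfrac1\beta A\Big]^{-1}c-\alpha r_0^2-\beta r_1^2\right\}\tag{4}
$$
and
$$\kappa(A)=\frac{\max\{1,a_1,\dots,a_p\}}{\min\{1,a_1,\dots,a_p\}}.$$

*Theorem 3:* For every $V$ and all $r_0,r_1>0$,
$$Q(V)\le D(V)\le Q(V)+2\big(\kappa(A)-1\big).\tag{5}$$
The exponent $Q(V)$ is achieved by a quadratic detector. It sums the log-likelihood ratio of two Gaussians with covariances $\sigma(A)$ and $I$, for suitable means and suitable $\alpha,\beta\ge0$. Moreover, $Q(V)=0$ if and only if some $\bar\theta,\bar w$ with $\bar\theta=c+A^{1/2}\bar w$ satisfy
$$\|\bar\theta\|^2+\sum_i(a_i-1)^+\le r_0^2,\qquad \|\bar w\|^2+\sum_i(a_i^{-1}-1)^+\le r_1^2.\tag{6}$$

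*Proof:* See the appendix. ∎

Condition (6) shows the role of the number of outputs. The drift must pay for the variance difference in every retained direction out of the same two budgets.

The error in (5) must grow linearly in $\kappa$. Take $p=1$, $c=0$ and $A=r_0^2=\kappa>1$, so that $Q=0$ by (6). The function $T(y)=\frac14\{(|y|-r_0)^+\}^2$ is even and convex, and
$$\mathbb E_{0,\theta}e^T\le\mathbb Ee^{z^2/4}=\sqrt2,\qquad \mathbb E_{1,w}T\ge\tfrac\kappa4\,\mathbb E\{(|z|-1)^+\}^2>\tfrac{\kappa}{27}.$$
Inequality (8) in the appendix then gives $D\ge\kappa/27-\frac12\log2$.

Because the error bound is independent of the dimension, it disappears when samples are grouped into long blocks.

*Corollary 4:* Suppose the drift is constrained only by $\sum_t\|\theta_t\|^2\le Nr_0^2$ and $\sum_t\|w_t\|^2\le Nr_1^2$. Then $-N^{-1}\log P_{\rm FA}(N)\to Q(V)$.

*Proof:* See the appendix. ∎

We turn to the choice of $V$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$. Put $\kappa=\kappa(S)$, $B=\kappa(p+\|m\|^2)$ and $K=(1+1/\alpha)I+S/\beta$. Define
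$$\Phi(\alpha,\beta)=\frac12\Big\{\max_{|J|=p}\sum_{j\in J}\psi(\lambda_j)+m^\top K^{-1}m-\alpha r_0^2-\beta r_1^2\Big\}.$$

**Algorithm 1** Projection for drifting means, with grid size $G$

1. Maximize $\Phi$ over $\alpha=iB/(Gr_0^2)$ and $\beta=jB/(Gr_1^2)$, for $1\le i,j\le G$.
2. At the best grid point, take the $p-1$ eigenvectors of $S$ with the largest scores $\psi(\lambda_j)$.
3. Return an orthonormal basis $\widehat V$ of a $p$-dimensional subspace containing these vectors and $K^{-1}m$.

*Theorem 5:* With the maximum taken over all projections of rank $p$,
$$D(\widehat V)\ge\max_VD(V)-\tfrac52(\kappa-1)-B/G.$$
If $p<n$ and one more output is allowed, keeping $p$ eigenvectors in step 2 gives $Q(\widehat V)\ge\max_VQ(V)-B/G$.

*Proof:* See the appendix. ∎

### A. Example

Let $n=2p$, $m=0$ and $r_0^2=r_1^2=2p$. Let $S$ have the eigenvalues $3$ and $1/4$, each with multiplicity $p$.

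Since $\phi(3)>\phi(1/4)$, the criterion of [1] selects the first eigenspace, where $D_{\rm const}>0.45p$. By (5) and (6), its exponent under drift is at most $4$, for every $p$.

For the second eigenspace, taking $\beta=1/12$ and $\alpha\to0$ in (4) gives
$$D\ge\tfrac p2\big(\log\tfrac43-\tfrac14\big)>0.018p.$$

## V. RLDR with drift: large confidence regions

We now fix $n$, $m$ and $S\ne I$, and let both radii be large. Then $Q$ vanishes for every $V$, while $D_{\rm const}(I_n)$ stays at $\frac12\operatorname{tr}\phi(S)>0$. A finer analysis is needed to find $D$.

For $a>1$ put
$$b=\sqrt{2a-1},\qquad q=\frac{b-1}{b+1},\qquad v=\frac{(a-1)b}{a},\qquad \Lambda(a)=\frac{\log(1/q)}{2v}.$$
For $a\le1$ put $\Lambda(a)=+\infty$. Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, and let $\xi_k$ be the largest zero of $h_k$.

The next two lemmas match up to a polynomial factor. The first allows the wider distribution an unrestricted drift, while the second uses no such drift.

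*Lemma 6:* Fix $a>1$. There is a constant $C$ such that the following holds for all large $k$. If $f$ is a mixture of $\mathcal N(\theta,1)$ over $|\theta|\le\sqrt v\,\xi_k$, and $g$ is any location mixture of Gaussians of variance $a$, then $D_{\rm KL}(f\|g)$ and $D_{\rm KL}(g\|f)$ are at least $k^{-C}q^{2k}$.

*Lemma 7:* Fix $a>1$ and a matrix $I_d\preceq W\preceq aI_d$. There is a constant $C$ such that the following holds for all large $k$. Some mixture of $\mathcal N(\theta,I_d)$ over $\|\theta\|\le\sqrt v\,\xi_k$ is within KL distance $k^Cq^{2k}$ of $\mathcal N(0,W)$, in both directions.

*Proof:* See the appendix for both lemmas. ∎

*Theorem 8:* Fix $n$, $m$ and $S\ne I$. Let $v_+$ and $v_-$ be unit eigenvectors of $S$ for $\lambda_1$ and $\lambda_n$, and let $R=\max\{r_0,r_1\}$. There is a constant $C$ such that, when $r_0$ and $r_1$ are large enough,
$$D(I_n)\le R^C\max\{D(v_+),D(v_-)\}.$$
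Furthermore, for every $1\le p\le n$,
$$\log\max_{V^\top V=I_p}D(V)=-\min\left\{r_0^2\Lambda(\lambda_1),\ r_1^2\Lambda(1/\lambda_n)\right\}+O(R^{2/3}).\tag{7}$$

*Proof:* See the appendix. ∎

The constants depend on $n$, $m$ and $S$. The example of section IV-A shows that (7) can fail when $n$ grows like $R^2$.

## VI. Application: robust sensor selection

A selection of $p$ sensors is a particular projection. Theorems 2 and 3 therefore apply to every selection, whatever the correlations.

For independent sensors, that is, diagonal $S_0$ and $S_1$, the combinatorial search can also be avoided. Sensor $j$ contributes
$$\psi(S_{jj})+\frac{[m]_j^2}{1+1/\alpha+S_{jj}/\beta}$$
to the braces in (4), where $[m]_j$ is the $j$th entry of $m$.

At each point of the grid of Algorithm 1, select the $p$ largest contributions, and keep the grid point at which the objective in (4) is largest. The grid estimate in the proof of Theorem 5 shows that this maximizes $Q$ over all selections to within $B/G$. By (5), the exponent obtained is within $2(\kappa-1)+B/G$ of that of the best subset of $p$ sensors.

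## VII. Conclusion

We studied RLDR when the means change between samples. The exponent is given, up to $2(\kappa-1)$, by a KL-type criterion with clipped variances. This leads to a projection with an additive guarantee for every $p$. For fixed nominal distributions with unequal covariances and large ellipsoids, one extreme eigenvector is optimal up to a polynomial factor.

We have not maximized $D$ exactly. Its finer behavior when $Q=0$ and either $n$ or $\|m\|$ grows with the radii also remains open.

## Appendix

The Donsker–Varadhan inequality $D_{\rm KL}(P_1\|P_0)\ge\mathbb E_{P_1}T-\log\mathbb E_{P_0}e^T$ gives, for every $T$ of at most quadratic growth,
$$D(V)\ge\inf_{\|w\|\le r_1}\mathbb E_{1,w}T-\sup_{\|\theta\|\le r_0}\log\mathbb E_{0,\theta}e^T.\tag{8}$$

We take $A$ diagonal. Given $\bar\theta$, $\bar w$ and a diagonal $\Sigma\succ0$, put $u=c+A^{1/2}\bar w-\bar\theta$ and $M=I-\Sigma^{-1}$. Let $T$ be the log-likelihood ratio of $\mathcal N(\bar\theta+u,\Sigma)$ to $\mathcal N(\bar\theta,I)$. Gaussian integration gives
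$$\log\mathbb E_{0,\bar\theta+d}\,e^T=d^\top u+\tfrac12d^\top(\Sigma-I)d,\tag{9}$$
$$\mathbb E_{1,\bar w+d}\,T=\tfrac12\big(\|u\|^2+\operatorname{tr}AM-\log\det\Sigma\big)+d^\top A^{1/2}u+\tfrac12d^\top AMd.\tag{10}$$

**Proof of Lemma 1.** The mixing laws form weakly compact sets, and the KL distance is lower semicontinuous. Hence a minimizing pair exists.

The ratio of two mixture densities from the same hypothesis lies between $e^{\pm C(1+\|y\|)}$. We may therefore differentiate under the integral as either mixing law is moved toward a point mass. The derivatives are $1-\mathbb E_{0,\theta}e^L$ and $\mathbb E_{1,w}L-D_{\rm KL}(P_1\|P_0)$, so (3) is necessary. It is sufficient by (8) with $T=L$.

For a minimizing pair and $\delta>0$, decide $H_1$ when $\sum_tL(y_t)\ge N(D-\delta)$. By (3) and Markov's inequality, the false alarm probability is at most $e^{-N(D-\delta)}$. Since $|L(y)|\le C(1+\|y\|^2)$, the variances of the summands are uniformly bounded. By (3) and Chebyshev's inequality, the miss probability tends to zero uniformly over the drift.

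For the converse, draw the drift i.i.d. from the minimizing laws and apply Stein's lemma [12].

**Proof of Theorem 2.** Let $\bar\theta,\bar w$ attain $u=u^\star$. Equality holds exactly when these two point masses satisfy (3). By (9) and (10) with $\Sigma=A$, this means that
$$d^\top u+\tfrac12d^\top(A-I)d\le0\quad\text{whenever }\|\bar\theta+d\|\le r_0,$$
$$d^\top A^{1/2}u+\tfrac12d^\top(A-I)d\ge0\quad\text{whenever }\|\bar w+d\|\le r_1.$$

In each line, the directions of the admissible $d$ are dense up to sign. If $u=0$, the conditions therefore say $A\preceq I$ and $A\succeq I$, as claimed.

If $u\ne0$, minimality gives $\bar\theta=r_0u/\|u\|$ and $\bar w=-r_1A^{1/2}u/\|A^{1/2}u\|$. The two constraints on $d$ become, respectively,
$$d^\top u\le-\frac{\|u\|}{2r_0}\|d\|^2,\qquad d^\top A^{1/2}u\ge\frac{\|A^{1/2}u\|}{2r_1}\|d\|^2.$$
Each holds with equality along chords of the sphere, whose directions are again dense up to sign. The conditions are thus equivalent to $A-I\preceq(\|u\|/r_0)I$ and $A-I\succeq-(\|A^{1/2}u\|/r_1)I$.

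**Proof of Theorem 3.**

*Step 1: a convex program.* The variables are $\bar\theta,\bar w\in\mathbb R^p$ and numbers $\sigma_i$ between $1$ and $a_i$. For $a_i\ge1$ there is also a variable $g_i\ge0$, and we set $s_i=0$. For $a_i<1$ we set $g_i=0$ and $s_i=\sigma_i/a_i-1$. With $u=c+A^{1/2}\bar w-\bar\theta$, consider
$$
\begin{array}{ll}
\text{minimize}&\|u\|^2+\sum_i\phi(\sigma_i)+\sum_{a_i\ge1}\big(\sqrt{a_i-\sigma_i}-\sqrt{g_i}\big)^2\\[2pt]
\text{subject to}&\|\bar\theta\|^2+\sum_ig_i\le r_0^2,\qquad\|\bar w\|^2+\sum_is_i\le r_1^2.
\end{array}\tag{11}
$$
This program is convex, has a compact feasible set, and satisfies Slater's condition. Attach multipliers $\alpha,\beta\ge0$ to the two constraints. Minimizing the Lagrangian over $g_i$, then over $\sigma_i$, and over the two vectors gives
$$g_i=\frac{a_i-\sigma_i}{(1+\alpha)^2}\ \ (a_i\ge1),\qquad\sigma_i=\sigma(a_i),\qquad u=\alpha\bar\theta,\qquad A^{1/2}u=-\beta\bar w.\tag{12}$$

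Coordinate $i$ then contributes $\psi(a_i)$ to the Lagrangian. The two vectors contribute $\|u\|^2+\alpha\|\bar\theta\|^2+\beta\|\bar w\|^2$. This equals the quadratic form in (4), extended continuously by zero when $\alpha\beta=0$. By strong duality, the value of (11) is $2Q$. It is zero exactly when (6) holds.

From now on, fix an optimal solution and optimal multipliers, and let $\Sigma=\operatorname{diag}(\sigma_i)$.

*Step 2: the lower bound.* We have $\Sigma-I\preceq\alpha I$, $AM\succeq-\beta I$ and $\operatorname{tr}AM-\log\det\Sigma=\operatorname{tr}\psi(A)$. So (9), (10) and (12) give, for all $\theta,w\in\mathbb R^p$,
$$
\begin{aligned}
\log\mathbb E_{0,\theta}e^T&\le\tfrac\alpha2\big(\|\theta\|^2-\|\bar\theta\|^2\big),\\
\mathbb E_{1,w}T&\ge\tfrac12\big(\|u\|^2+\operatorname{tr}\psi(A)\big)-\tfrac\beta2\big(\|w\|^2-\|\bar w\|^2\big).
\end{aligned}\tag{13}
$$
By (8), $D\ge Q$. The Markov–Chebyshev argument of Lemma 1 shows that thresholding $\sum_tT(y_t)$ achieves the exponent $Q$.

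*Step 3: a Gaussian drift.* We use a coupling modeled on the Gaussian test channel of rate-distortion theory [12]. Let $\Gamma=\operatorname{diag}(\min\{a_i,\sigma_i\})$, and take independent vectors
$$\theta\sim\mathcal N(\bar\theta,\operatorname{diag}g_i),\qquad w\sim\mathcal N(\bar w,\operatorname{diag}s_i),\qquad\zeta\sim\mathcal N(0,\Gamma).$$
Then $Y=A^{1/2}(w-\bar w)+\zeta$ has law $\mathcal N(0,\Sigma)$. By (12),
$$(1+\alpha)\theta+Y=c+A^{1/2}w+\big[(1+\alpha)(\theta-\bar\theta)+\zeta\big].\tag{14}$$
The bracket has law $\mathcal N(0,A)$ and is independent of $w$. Also, the value of (11) is
$$2Q=\alpha^2\,\mathbb E\|\theta\|^2+\operatorname{tr}M\Sigma-\log\det\Sigma.\tag{15}$$

*Step 4: rounding to spheres.* The vectors $\theta$ and $w$ obey their constraints only in mean square. Let $\rho^2=\mathbb E\|\theta\|^2\le r_0^2$ and $\theta'=\rho\,\theta/\|\theta\|$, with $\theta'=0$ if $\rho=0$. Define $w'$ from $w$ in the same way. Put
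$$\delta_0=\theta'-\theta,\qquad\delta_1=w'-w,\qquad\epsilon_i=\mathbb E\|\delta_i\|^2.$$
The mean squared norms are unchanged, so
$$2\,\mathbb E\,\theta^\top\delta_0=-\epsilon_0,\qquad2\,\mathbb E\,w^\top\delta_1=-\epsilon_1.\tag{16}$$

The Gaussian Poincaré inequality [13] bounds the variance of a 1-Lipschitz function of a Gaussian vector by the largest eigenvalue of its covariance. Hence
$$\epsilon_0=2\rho(\rho-\mathbb E\|\theta\|)\le2\operatorname{Var}\|\theta\|\le2\max_ig_i,\qquad\text{and likewise}\quad\epsilon_1\le2\max_is_i.\tag{17}$$

*Step 5: the cost of rounding.* Let $Y'=Y+A^{1/2}\delta_1$, which is independent of $\theta$. By (14), the law of $(1+\alpha)\theta+Y'$ is an admissible $P_1$, with drift $w'$. Let $P_0$ have drift $\theta'$.

Conditioning on $\theta$ and using joint convexity of the KL distance,
$$2D\le2D_{\rm KL}(Y'\|Y)+\mathbb E\|\alpha\theta-\delta_0+Y'\|^2-\mathbb E\,Y'^\top\Sigma^{-1}Y'-\log\det\Sigma,$$
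where $D_{\rm KL}(Y'\|Y)$ compares the two laws. Conditioning on $w$ gives
$$2D_{\rm KL}(Y'\|Y)\le\mathbb E\,\delta_1^\top A\Gamma^{-1}\delta_1.$$

Whenever $s_i>0$ we have $(AM)_{ii}=-\beta$. Together with (12) and (16), this gives
$$
\begin{aligned}
\mathbb E\|\alpha\theta-\delta_0\|^2&=\alpha^2\mathbb E\|\theta\|^2+(1+\alpha)\epsilon_0,\\
2\,\mathbb E(\alpha\theta-\delta_0)^\top Y'&=-2\beta\,\bar w^\top\mathbb E\delta_1-2(\mathbb E\delta_0)^\top A^{1/2}\mathbb E\delta_1,\\
\mathbb E\,Y'^\top MY'&=\operatorname{tr}M\Sigma-2\beta\,\mathbb E(w-\bar w)^\top\delta_1+\mathbb E\,\delta_1^\top AM\delta_1.
\end{aligned}
$$
By (16), the two terms containing $\beta$ add up to $\beta\epsilon_1$. After subtracting (15), only terms of second order in $\delta_0,\delta_1$ remain:
$$2(D-Q)\le(1+\alpha)\epsilon_0+\mathbb E\,\delta_1^\top(\beta I+AM+A\Gamma^{-1})\delta_1-2(\mathbb E\delta_0)^\top A^{1/2}\mathbb E\delta_1.$$

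Let $a_+$ and $a_-$ be the numerator and denominator of $\kappa(A)$, and write $\kappa=\kappa(A)$ in the rest of this proof. The diagonal matrix in the middle term has entries $\max\{1,a_i+\beta\}\le a_++\beta$. By (17),
$$(1+\alpha)\epsilon_0\le2(a_+-1),\qquad(a_++\beta)\epsilon_1\le2\,\frac{a_++\beta}{a_-+\beta}\,(1-a_-)\le2(\kappa-a_+).$$
The first two terms thus total at most $2(\kappa-1)$. The last term is at most $\epsilon_0+a_+\epsilon_1\le2(\kappa-1)$. This proves (5).

**Proof of Corollary 4.** The bounds (13) hold for all $\theta$ and $w$, and their sums over $t$ depend only on the total energies. Under $H_1$, the variance of $\sum_tT(y_t)$ is at most $C\sum_t(1+\|w_t\|^2)=O(N)$. So the same test achieves the exponent $Q$.

For the converse, group the samples into blocks of length $l$, and allow drift energy $lr_i^2$ in each block. One block is an instance of (1) with the same $\kappa(A)$, for which (4) equals $lQ$. Draw the block drifts i.i.d. from the minimizing laws, and use zero drift on the fewer than $l$ remaining samples, which do not affect the exponent. By (5) and Stein's lemma, the exponent per sample is at most $Q+2(\kappa(A)-1)/l$. Let $l\to\infty$.

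**Proof of Theorem 5.** Order the $a_j$ decreasingly. Cauchy interlacing gives $\lambda_j\ge a_j\ge\lambda_{j+n-p}$. Hence $\psi(a_j)\le\psi(\lambda_j)$ when $a_j\ge1$, and $\psi(a_j)\le\psi(\lambda_{j+n-p})$ when $a_j<1$. The $p$ indices used are distinct.

The quadratic form in (4) is the maximum of $2x^\top m-x^\top Kx$ over the range of $V$. It is at most $m^\top K^{-1}m$, with equality if that range contains $K^{-1}m$. Therefore $\max_VQ(V)\le\sup\Phi$.

Next, $\psi(\lambda_j)\le\phi(\lambda_j)\le\kappa-1$, so the first two terms of $2\Phi$ total at most $B$. Since $\Phi\to0$ at the origin, we may restrict to $\alpha r_0^2\le B$ and $\beta r_1^2\le B$. Those two terms are nondecreasing in $\alpha$ and $\beta$. Rounding both parameters up to the grid thus lowers $\Phi$ by at most $B/G$.

The eigenvalues kept in step 2 are eigenvalues of $\widehat V^\top S\widehat V$, and $\psi\ge0$. Only one score is dropped, so
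$$Q(\widehat V)\ge\sup\Phi-B/G-\tfrac12(\kappa-1).$$
The last term is absent if all $p$ eigenvectors are kept. Now apply (5), noting that $\kappa(A)\le\kappa(S)$ for every $V$.

**Hermite preliminaries.** Below, $Z$ is standard normal, and $C$ denotes constants independent of $k$. We use the recurrence $th_i=\sqrt{i+1}\,h_{i+1}+\sqrt i\,h_{i-1}$ and three classical facts:

- $|h_l(t)|\le e^{t^2/4}$ [15].
- $\sum_lq^lh_l(t)^2=(1-q^2)^{-1/2}e^{qt^2/(1+q)}$ (Mehler's formula [14]).
- $\xi_k\le2\sqrt k$ and $\xi_k=2\sqrt k+O(k^{-1/6})$ [14, §6.32].

The number $\xi_k$ is the top eigenvalue of the $k\times k$ Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. In particular $\xi_k^2\ge k-1$. Shifting the Perron vector by one index gives $\xi_{k+1}\ge\xi_k\sqrt{k/(k-1)}$. Thus, for $k\ge2$,
$$\xi_{k+1}-\xi_k\ge\frac1{2k},\qquad\xi_{k+1}^2-\xi_k^2\ge1.\tag{18}$$

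The functions
$$e_l(y)=b^{1/4}e^{-(b-1)y^2/(4a)}\,h_l\big(y\sqrt{b/a}\big)$$
form an orthonormal basis of $L^2(\mathcal N(0,a))$. Bases of this form are standard for Gaussian kernels; see [11]. Mehler's formula gives $e_l^2\le Cq^{-l}$ everywhere.

Let $\omega(t)=\sqrt{a/b}\,e^{-(a-b)t^2/(2a)}$, which is the density ratio of $\mathcal N(0,1)$ to $\mathcal N(0,a/b)$. Let $c_0=(1-q^2)^{1/4}$. Integrating the generating function $\sum_lh_l(t)s^l/\sqrt{l!}=e^{st-s^2/2}$ gives
$$\sum_l\frac{s^l}{\sqrt{l!}}\,\mathbb E\,e_l(\sqrt v\,t+Z)=c_0\,\omega(t)\,e^{\sqrt{2q}\,st-qs^2/2}.$$
Comparing coefficients,
$$\mathbb E\,e_l(\sqrt v\,t+Z)=c_0\,q^{l/2}\,\omega(t)\,h_l(\sqrt2\,t).\tag{19}$$

**Proof of Lemma 6.** We construct one bounded statistic that works for every location of the wider Gaussian.

*Step 1: the statistic.* Write $\xi=\xi_k$, $\xi'=\xi_{k+1}$ and $r=\sqrt v\,\xi$. Let $U=\sum_{i\le k}u_ih_i$, where $(u_i)$ is the positive unit eigenvector of the Jacobi matrix for $\xi'$. The Christoffel–Darboux formula gives $u_k^2=1/(k+1)$. Hence
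$$(t-\xi)U=(\xi'-\xi)U+h_{k+1}.\tag{20}$$

The polynomial
$$F(t)=(t-\xi)U(t)^2+(-t-\xi)U(-t)^2$$
is nonpositive on $[-\xi,\xi]$. It is even, so its degree is at most $2k$. Expand it as $F(t)=\sum_{l\le2k}F_lh_l(\sqrt2t)$. From $U^2\le(k+1)e^{t^2/2}$ and (20),
$$\sum_lF_l^2=\pi^{-1/2}\int F^2e^{-t^2}dt\le k^C.$$

Define $T=c_0^{-1}\sum_lF_lq^{-l/2}e_l$. By (19), $\mathbb E\,T(\sqrt vt+Z)=\omega(t)F(t)$, and so $\int Tf\le0$. By Cauchy–Schwarz,
$$T^2\le k^Cq^{-2k}\sum_{l\le2k}e_l^2,\qquad|T|\le k^Cq^{-2k}.\tag{21}$$

*Step 2: its mean under the wider Gaussian.* Let $\mathbb E_\mu$ refer to $\mathcal N(\mu,a)$. This is the law of $\sqrt vt+Z$ with an independent $t\sim\mathcal N(\mu/\sqrt v,a/b)$. Put $x=\mu b/(a\sqrt v)$. A change of density gives
$$\mathbb E_\mu T=e^{-ax^2/(2b)}\,\mathbb E\big[F(Z)e^{xZ}\big].$$
By the recurrence, $\mathbb E[h_i(Z)h_j(Z)\cosh xZ]\ge0$ for all $i,j$. Therefore (18) and (20) give
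$$\mathbb E_\mu T\ge k^{-1}e^{-ax^2/(2b)}\,\mathbb E\big[U(Z)^2\cosh xZ\big]>0.$$

We use this bound in two ways. First, by Jensen's inequality the last expectation is at least $\cosh x\xi'$. Hence
$$\mathbb E_\mu T\ge\frac1{2k}\qquad\text{for }|\mu|\le2r.\tag{22}$$
Second, let $\ell_l(s)=\sum_j\binom ljs^j/j!$, so that $\mathbb E[h_l(Z)^2e^{xZ}]=e^{x^2/2}\ell_l(x^2)$. Keeping only the term $u_k^2h_k^2$ of $U^2$, we get for all $\mu$
$$\mathbb E_\mu T\ge k^{-C}e^{-(a-b)x^2/(2b)}\,\ell_k(x^2).\tag{23}$$

*Step 3: its second moment.* Put $s=\mu^2/(ab)=(a-1)x^2/b^2$. The same identity gives, for $l\le2k$,
$$\mathbb E_\mu e_l^2=e^{-(b-1)s/2}\ell_l(s)\le e^{-(b-1)s/2}\ell_{2k}(s).\tag{24}$$
To compare (23) with (24), note that for $0<\eta<1$ and any $y\ge0$,
$$\eta^le^{-y\eta/(1-\eta)}\ell_l(y)=\Pr\Big\{\mathrm{Bin}(l,1-\eta)=\mathrm{Poisson}\Big(\frac{y\eta}{1-\eta}\Big)\Big\},\tag{25}$$
where the two variables are independent.

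Let $x\neq0$. For $l=k$ and $y=x^2$, choose $\eta$ so that the two variables have the same mean $\lambda\in(0,k)$. The binomial mode $j=\lfloor\lambda+\lambda/k\rfloor$ has probability at least $1/(k+1)$. By Markov's inequality, the Poisson mode $\lfloor\lambda\rfloor$ has probability at least $1/(4k)$. Either $j=\lfloor\lambda\rfloor$ or $j=\lfloor\lambda\rfloor+1\le2\lambda$, so the Poisson probability of $j$ is at least $1/(8k)$. Thus (25) is at least $1/(8k(k+1))$.

For $l=2k$ and $y=s$, use $\sqrt\eta$ in place of $\eta$ and bound (25) by one. With $\tau=(1+\sqrt\eta)/(1-\sqrt\eta)$, the bounds (23) and (24) become
$$\mathbb E_\mu T\ge k^{-C}\eta^{-k}\exp\Big\{x^2\Big(\frac{\tau+\tau^{-1}}4-\frac a{2b}\Big)\Big\},\qquad
\mathbb E_\mu e_l^2\le\eta^{-k}\exp\Big\{x^2\,\frac{(a-1)(\tau-b)}{2b^2}\Big\}.$$
Since $2(a-1)=b^2-1$, the first exponent exceeds the second by
$$\frac{x^2(\tau-b)^2}{4b^2\tau}\ge0.$$
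Combining this with (21), and using continuity at $\mu=0$, we obtain a number $B_k=k^Cq^{-2k}$ such that
$$|T|\le B_k,\qquad\mathbb E_\mu T^2\le B_k\,\mathbb E_\mu T\quad\text{for all }\mu.\tag{26}$$

*Step 4: conclusion.* Let $H=\|\sqrt g-\sqrt f\|_2$. Both KL distances are at least $H^2$.

Suppose the mixing law of $g$ gives more than half its mass to $|\mu|>2r$. Then the event $|y|>3r/2$ has probability at least $1/4$ under $g$, and at most $\Pr\{|Z|>r/2\}$ under $f$. So $H\ge1/8$ for large $k$.

Otherwise, (22) and the positivity of $\mathbb E_\mu T$ give $\Delta:=\int Tg\ge1/(4k)$. Write
$$g-f=2\sqrt g(\sqrt g-\sqrt f)-(\sqrt g-\sqrt f)^2.$$
Then (26) and Cauchy–Schwarz give
$$\Delta\le\int T(g-f)\le2H\sqrt{B_k\Delta}+B_kH^2.$$
Hence $H^2\ge(\sqrt2-1)^2\Delta/B_k\ge k^{-C}q^{2k}$.

**Proof of Lemma 7.** Let $J^2=(W-I)/(a-1)$, with $0\preceq J\preceq I$. The channel $y\mapsto Jy+(I-J^2)^{1/2}z$ sends $\mathcal N(0,aI)$ to $\mathcal N(0,W)$, and $\mathcal N(\theta,I)$ to $\mathcal N(J\theta,I)$. By data processing, we may assume $W=aI$. By adding a coordinate and discarding it afterwards, we may assume $d=2d'+1$.

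We use a radial version of the reweighted Gauss rules of [11], with a different scaling. The use of Gauss quadrature for Gaussian mixtures goes back at least to [9].

Let $j=\lfloor k/2\rfloor-d'$. Let $\nu$ be the rotation invariant law on $\mathbb R^d$ under which $\|t\|^2/2$ follows the $j$-point Gauss rule of the Gamma$(d/2)$ distribution. It matches all moments of $\mathcal N(0,I_d)$ of degree less than $4j$.

The nodes of this rule are the zeros of the Laguerre polynomial $L_j^{(d'-1/2)}$. Up to sign, that polynomial is the $d'$th derivative of $L_{j+d'}^{(-1/2)}$. Moreover, $L_{j+d'}^{(-1/2)}(t^2/2)$ is proportional to $h_{2j+2d'}(t)$ [14]. By Rolle's theorem, $\nu$ is supported in $\|t\|\le\xi_k$.

A Gauss rule underestimates the integral of a function whose derivatives are all positive. Since $\|t\|^2/2\le2k$ on the support,
$$\int e^{\|t\|^2/2}d\nu\le e\int e^{(1-1/(2k))\|t\|^2/2}d\nu\le e\,(2k)^{d/2}.\tag{27}$$

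Let $g$ be the density of $\mathcal N(0,aI)$. Let $\tilde f$ be the unnormalized mixture of $\mathcal N(\sqrt vt,I)$ with weights $d\nu(t)/\prod_i\omega(t_i)$. The same construction with $\mathcal N(0,I)$ in place of $\nu$ produces $g$. By (19) and Parseval's identity in the tensor product basis,
$$\int\frac{(\tilde f-g)^2}g=c_0^{2d}\sum_{l\in\mathbb N^d,\ |l|\ge4j}q^{|l|}\Big(\int h_l(\sqrt2t)\,d\nu-\mathbb E\,h_l(\sqrt2z)\Big)^2\le k^Cq^{2k}.$$
Here we used $|h_l(\sqrt2t)|\le e^{\|t\|^2/2}$, the bound (27), and $|\mathbb E\,h_l(\sqrt2z)|\le1$.

By Cauchy–Schwarz, the same bound holds for $(\int\tilde f-1)^2$. The normalized mixture $f$ therefore satisfies
$$\chi^2:=\int(f-g)^2/g\le k^Cq^{2k},$$
and $D_{\rm KL}(f\|g)\le\chi^2$.

For the other direction, write $D_{\rm KL}(g\|f)=\int g\,\phi(f/g)$. The set where $f\ge g/2$ contributes at most $\chi^2$. Its complement has $g$-probability at most $4\chi^2$, and there
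$$\phi(f/g)\le\log(g/f)\le\tfrac12\big(\|y\|+\sqrt v\,\xi_k\big)^2.$$
Splitting at $\|y\|=k$ bounds its contribution by $Ck^2\chi^2+Ce^{-k^2/C}$. This completes the proof.

**Proof of Theorem 8.** If $\lambda_1>1$, take $a=\lambda_1$. Let $q_+$ be the corresponding $q$, and let $k_+$ be the largest $k$ with $\sqrt v\,\xi_k\le r_0$. If $\lambda_n<1$, define $q_-$ and $k_-$ in the same way from $a=1/\lambda_n$ and $r_1$. At least one pair is defined, and terms with an undefined pair are omitted below.

Along $v_+$, the narrower hypothesis is $H_0$. Along $v_-$ it is $H_1$, and after centering and scaling its drift has radius $r_1$. Lemma 6 with $k=k_\pm+1$ gives
$$D(v_\pm)\ge k_\pm^{-C}q_\pm^{2k_\pm}.\tag{28}$$

For the upper bound, split $\mathbb R^n$ into the spectral subspaces of $S$ for $[1,\infty)$ and $(0,1)$. Mark the components by $+$ and $-$. Fix $\theta_-=m_-$ and $w_+=-S_+^{-1/2}m_+$.

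The first component then compares $\mathcal N(0,S_+)$ with $\theta_++z$. After an affine change of variables, the second compares $w_-+z$ with $\mathcal N(0,S_-^{-1})$. The squared radii left for $\theta_+$ and $w_-$ are $r_0^2-O(1)$ and $r_1^2-O(1)$. By (18), this lowers $k_\pm$ by only $O(1)$. Lemma 7 and additivity of the KL distance give
$$D(I_n)\le k_+^Cq_+^{2k_+}+k_-^Cq_-^{2k_-}.\tag{29}$$

The estimate for $\xi_k$ gives $k_+=r_0^2/(4v)+O(r_0^{2/3})$, and similarly for $k_-$. Comparing (28) with (29) proves the first claim.

By data processing, $D$ cannot decrease when the range of $V$ is enlarged. So, for every $p$, the maximum in (7) lies between $\max\{D(v_+),D(v_-)\}$ and $D(I_n)$. Taking logarithms in (28) and (29) proves (7).

## References

[1] D. Bajović, B. Sinopoli, J. Xavier, Robust linear dimensionality reduction for hypothesis testing with application to sensor selection, *47th Allerton Conference*, 2009.

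[2] D. Bajović, B. Sinopoli, J. Xavier, Sensor selection for event detection in wireless sensor networks, *IEEE Transactions on Signal Processing*, vol. 59(10), 2011.

[3] B. Chen, J. Kortje, Divergence maximizing linear projection for supervised dimension reduction, arXiv:2408.05827, 2024.

[4] F. Fu, S. Shen, Hypothesis testing for arbitrarily varying source, *Acta Mathematica Sinica*, vol. 12, 1996.

[5] F. Brandão, A. Harrow, J. Lee, Y. Peres, Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements, *IEEE Transactions on Information Theory*, vol. 66(8), 2020.

[6] A. Goldenshluger, A. Juditsky, A. Nemirovski, Hypothesis testing by convex optimization, *Electronic Journal of Statistics*, vol. 9, 2015.

[7] A. Juditsky, A. Nemirovski, Hypothesis testing via affine detectors, *Electronic Journal of Statistics*, vol. 10, 2016.

[8] Y. Polyanskiy, Y. Wu, Peak-to-average power ratio of good codes for Gaussian channel, *IEEE Transactions on Information Theory*, vol. 60(12), 2014.

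[9] Y. Wu, S. Verdú, The impact of constellation cardinality on Gaussian channel capacity, *48th Allerton Conference*, 2010.

[10] Y. Ma, Y. Wu, P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913, 2024.

[11] T. Karvonen, C. J. Oates, M. Girolami, Integration in reproducing kernel Hilbert spaces of Gaussian kernels, arXiv:2004.12654, 2021.

[12] T. M. Cover, J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[13] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[15] J. Indritz, An inequality for Hermite polynomials, *Proceedings of the American Mathematical Society*, vol. 12, 1961.
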